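\documentclass[runningheads]{llncs}
\usepackage{times,url,amsmath,amssymb,stmaryrd}

\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Op}{\mathcal{O}^+_{\mathcal{K}}}
\newcommand{\PL}{\ensuremath{\mathcal{PL}}}
\newcommand{\SRIQ}{\ensuremath{\mathcal{SRIQ}}}
\newcommand{\PLRO}{\ensuremath{\mathsf{PLR}^{\mathcal{O}}}}
\newcommand{\NC}{\mathsf{N_C}}
\newcommand{\func}{\mathsf{func}}
\newcommand{\range}{\mathsf{range}}
\newcommand{\disj}{\mathsf{disj}}
\newcommand{\pos}{\mathit{pos}}
\newcommand{\names}{\mathit{names}}

\begin{document}
\title{A Short Correctness Proof for Compliance Checking with
  Horn-\SRIQ{} Vocabularies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Correctness Proof for Compliance Checking}
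\institute{}
\maketitle

\begin{abstract}
Bonatti, Ioffredo, Petrova and Sauro check data usage policies for
compliance by means of a structural subsumption algorithm that consults an
external vocabulary as an oracle. Their main theorem says that the algorithm
is sound and complete for the policy logic \PL{}, provided that the
vocabulary is in Horn-\SRIQ{} and shares only concept names with the main
knowledge base and the query. We give a short, self-contained proof of this
theorem. To refute a rejected query, we take a suitable model of the
vocabulary and draw the rejected policy on it. The argument needs one lemma,
and it uses neither locality nor the completeness theorem for import by
query (IBQ). Under the same hypotheses, IBQ completeness for \PL{} comes out
as a by-product.
\keywords{Policy language \and Structural subsumption \and IBQ.}
\end{abstract}

\section{Introduction}
\label{sec:intro}

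An organization that processes personal data on the basis of consent must,
under the General Data Protection Regulation (GDPR), stay within what each
person has agreed to. The logic \PL{} \cite{B18} turns this obligation into
a subsumption problem: the intended usage is a concept $C$, the consent is a
concept $D$, and the usage is compliant if $C\sqsubseteq D$ is entailed.

Bonatti, Ioffredo, Petrova and Sauro \cite{BIPS} let the terms of $C$ and
$D$ be defined in an external Horn-\SRIQ{} vocabulary $\cO$, which shares
only concept names with the query and with the main knowledge base $\K$.
Their reasoner \PLRO{} normalizes $C$ and compares it with $D$ structurally,
asking $\cO$ only about conjunctions of concept names. Their main result
\cite[Theorem~2]{BIPS} is that \PLRO{} accepts exactly when
$\K\cup\cO\models C\sqsubseteq D$. Its proof has two stages:
\begin{itemize}
\item The vocabulary is replaced by the set of its positive answers. This
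  step rests on an extension of the \emph{import by query} (IBQ)
  completeness result of \cite{CMK}, whose locality hypothesis is secured by
  moving axioms from $\K$ to $\cO$.
\item Canonical models of the resulting theory are related to entailment, to
  unions, and to the algorithm, in four lemmas.
\end{itemize}

In this paper we prove the same theorem in one stage. We start from a model
of the vocabulary itself. The vocabulary does not mention the roles and
properties used by policies, so we may redefine them without harming the
model, and we make them spell out the rejected policy. An induction shows
that the result is a counterexample to the query. Hence we never have to
convert a model of the oracle's answers into a model of the oracle, nor to
compare a canonical model with other models. The IBQ completeness theorem for
\PL{} \cite[Theorem~1]{BIPS}, formerly an ingredient, follows from the same
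cycle of implications.

Section~\ref{sec:prelim} fixes the notation, and Section~\ref{sec:pl} recalls
\PL{} and its reasoner. The whole proof is in Section~\ref{sec:proof}; it
relies on no external result. Section~\ref{sec:related} compares it with
earlier work and gives the sources of its ideas.

\section{Preliminaries}
\label{sec:prelim}

We use concept names $A,B\in\NC$, role names, individual names, and concrete
properties $f$. An interpretation $\I$ has a nonempty domain $\Delta^\I$ and
maps these symbols, respectively, to subsets of $\Delta^\I$, binary relations
on $\Delta^\I$, elements of $\Delta^\I$, and subsets of
$\Delta^\I\times\mathbb{N}$. Concepts, models and entailment have their usual
meaning \cite{DLH}. The \emph{interval restriction} $\exists f.[l,u]$ holds at
$d$ iff $(d,v)\in f^\I$ for some $v$ with $l\le v\le u$. The set of symbols of
an expression or knowledge base $Z$ is $\Sigma(Z)$. The empty conjunction is
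$\top$ and the empty union is $\bot$.

As in \cite{BIPS}, a \emph{Horn-\SRIQ{} knowledge base} consists of a finite
TBox, with axioms of the forms in Table~\ref{tab:horn}, and a finite ABox of
assertions $C(a)$ and $R(a,b)$. The concepts in assertions need not be Horn.
They may use Boolean connectives and existential, universal, number, self and
interval restrictions. There are no nominals and no universal role. The
usual regularity and simplicity conditions on roles serve to make entailment
decidable, and play no other part here.

\begin{table}[t]
\caption{TBox axioms of Horn-\SRIQ{}. Each of $C,C_1,C_2,D$ is a concept
  name, $\top$, $\bot$, or of the form $\exists S.\mathsf{Self}$, and roles
  may be inverse. We read $(\exists S.\mathsf{Self})(x)$ as $S(x,x)$ and
  $R^-(x,y)$ as $R(y,x)$. Free variables are universally quantified.}
\label{tab:horn}
\centering\small
\renewcommand{\arraystretch}{1.2}
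\begin{tabular}{l@{\qquad}l}
\hline
Axiom & Meaning\\
\hline
$C_1\sqcap C_2\sqsubseteq D$ & $C_1(x)\land C_2(x)\to D(x)$\\
$\exists R.C\sqsubseteq D$ & $R(x,y)\land C(y)\to D(x)$\\
$C\sqsubseteq\forall R.D$ & $C(x)\land R(x,y)\to D(y)$\\
$C\sqsubseteq\exists R.D$ & $C(x)\to\exists y\,(R(x,y)\land D(y))$\\
$C\sqsubseteq({\le}1\,S.D)$ &
  $C(x)\land S(x,y)\land D(y)\land S(x,z)\land D(z)\to y=z$\\
$C\sqsubseteq({\ge}n\,S.D)$ &
  $C(x)\to\exists y_1\dots y_n\,\big(\bigwedge_i(S(x,y_i)\land D(y_i))
  \land\bigwedge_{i<j}y_i\ne y_j\big)$\\
$\disj(S_1,S_2)$ & $S_1(x,y)\land S_2(x,y)\to\bot(x)$\\
$R_1\circ\dots\circ R_n\sqsubseteq R$ &
  $R_1(x_0,x_1)\land\dots\land R_n(x_{n-1},x_n)\to R(x_0,x_n)$\\
\hline
\end{tabular}
\end{table}

The \emph{direct product} of a nonempty family of interpretations lives on
the Cartesian product of their domains, and a concept or role name holds in
it iff it holds in every coordinate. We leave its concrete properties empty.
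The \emph{disjoint union} is formed from disjoint copies of the
interpretations by uniting the extensions of each concept name, role name and
concrete property. Individual names will be specified where they matter.

\section{Data Usage Policies and Their Reasoner}
\label{sec:pl}

The language and the algorithm in this section are those of \cite{BIPS}.
\emph{Simple \PL{} concepts} are generated by
\[
  E,F ::= A \mid \bot \mid \exists f.[l,u] \mid \exists R.E \mid E\sqcap F\,,
\]
where $R$ is a role name. Conjunctions are regarded as sets of
\emph{conjuncts}, and $\names(E)$ is the set of concept names among the
top-level conjuncts of $E$. A \emph{\PL{} concept} is a nonempty finite union
of simple ones, its \emph{disjuncts}. A \emph{\PL{} knowledge base} is a
finite set of axioms
\[
  \func(R),\quad \func(f),\quad \range(R,A),\quad A\sqsubseteq B,\quad
  \disj(A,B)\,.
\]
The first two say that $R$ and $f$ are partial functions, the third that all
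$R$-successors are in $A$, and the last that
$A\sqcap B\sqsubseteq\bot$.\footnote{Here too $R$ is a role name. The word
``role'' in the range axioms of \cite{BIPS} has to be read in this way:
$\range(R^-,A)$ would entail $\exists R.B\sqsubseteq A$, which the algorithm
rejects.}

\begin{definition}[Instances]
\label{def:inst}
An \emph{instance} is a triple $\langle\K,\cO,q\rangle$ consisting of a \PL{}
knowledge base $\K$, a Horn-\SRIQ{} knowledge base $\cO$, and an inclusion
$q=(C\sqsubseteq D)$ between \PL{} concepts, with
$(\Sigma(\K)\cup\Sigma(q))\cap\Sigma(\cO)\subseteq\NC$.
\end{definition}

\noindent
Let $\K^-$ consist of the functionality and range axioms of $\K$, and let
$\Op=\cO\cup(\K\setminus\K^-)$, so that $\K\cup\cO=\K^-\cup\Op$. The moved
axioms contain only concept names and fit the first row of
Table~\ref{tab:horn}. Thus $\Op$ is in Horn-\SRIQ{}, and it too shares only
concept names with $\K$ and $q$. The set $\pos(\Op)$ of \emph{positive
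answers} consists of the inclusions $\bigsqcap X\sqsubseteq\bigsqcup Y$
entailed by $\Op$, where $X$ and $Y$ are finite, possibly empty, sets of
concept names.\footnote{The reasoner must be allowed to ask about
$X=\emptyset$. For example, $\top\sqsubseteq A$ entails
$\exists f.[0,0]\sqsubseteq A$, and an inconsistent oracle entails
$\exists f.[0,0]\sqsubseteq\bot$.}

The algorithm $\PLRO(\K,C\sqsubseteq D)$ has three phases.

\subsubsection*{Normalization.}
The rules of Table~\ref{tab:rules} are applied to $C$, in any order, until
none applies. Call the result $C'$.

\begin{table}[t]
\caption{The normalization rules of \cite{BIPS}. They apply to subconcepts at
  any depth. The remaining conjuncts $G$ may be absent, and a step must change
  the concept.}
\label{tab:rules}
\centering\small
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{r@{\ \ }l@{\qquad}l}
\hline
1) & $\bot\sqcap G\leadsto\bot$ & \\
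2) & $\exists R.\bot\leadsto\bot$ & \\
3) & $\exists f.[l,u]\leadsto\bot$ & if $l>u$\\
4) & $\exists R.E\sqcap\exists R.E'\sqcap G\leadsto
      \exists R.(E\sqcap E')\sqcap G$ & if $\func(R)\in\K^-$\\
5) & $\exists f.[l,u]\sqcap\exists f.[l',u']\sqcap G\leadsto{}$
   & if $\func(f)\in\K^-$\\
   & \qquad$\exists f.[\max(l,l'),\min(u,u')]\sqcap G$ & \\
6) & $\exists R.E\sqcap G\leadsto\exists R.(E\sqcap A)\sqcap G$
   & if $\range(R,A)\in\K^-$ and\\
   & & $E$ has no conjunct $A$ or $\bot$\\
7) & $(\bigsqcap X)\sqcap G\leadsto\bot$
   & if $(\bigsqcap X\sqsubseteq\bot)\in\pos(\Op)$\\
\hline
\end{tabular}
\end{table}

\subsubsection*{Interval splitting.}
Each interval of $C'$ is partitioned into nonempty subintervals, or
\emph{pieces}, so that
\begin{equation}
\label{eq:safe}
\text{a piece that meets an interval of $D$ is contained in that interval.}
\end{equation}
One may, for instance, cut just before $l$ and just after $u$ for every
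$[l,u]$ in $D$; our proof covers any partition satisfying~(\ref{eq:safe}).
Every disjunct of $C'$ is then replaced by the union of all the concepts
obtained from it by choosing one piece for each interval occurrence. Call the
result $C''$.

\subsubsection*{Structural subsumption.}
For simple $E$ and $F$, write $E\vdash F$ if the test
$\mathsf{STS}^{\Op}(E\sqsubseteq F)$ of \cite{BIPS} succeeds. It is defined by
recursion on $F$, and succeeds exactly in the following cases:
\begin{description}
\item[(S1)] $E=\bot$;
\item[(S2)] $F=A$ and $(\bigsqcap\names(E)\sqsubseteq A)\in\pos(\Op)$;
\item[(S3)] $F=\exists f.[l,u]$ and $E$ has a conjunct $\exists f.[l',u']$
  with $l\le l'$ and $u'\le u$;
\item[(S4)] $F=\exists R.F'$ and $E$ has a conjunct $\exists R.E'$ with
  $E'\vdash F'$;
\item[(S5)] $F=F'\sqcap F''$, $E\vdash F'$ and $E\vdash F''$.
\end{description}
\PLRO{} returns $\mathtt{true}$ iff for every disjunct $E$ of $C''$ there is a
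disjunct $F$ of $D$ with $E\vdash F$.

\section{Correctness of IBQ Reasoning with Horn Vocabularies}
\label{sec:proof}

We need one fact about vocabularies. Call a finite set $X\subseteq\NC$
\emph{consistent with} a knowledge base $\cH$ if
$\cH\not\models\bigsqcap X\sqsubseteq\bot$. The next lemma realizes such sets
side by side, each with its consequences and no other concept names.

\begin{lemma}
\label{lem:voc}
Let $\cH$ be a Horn-\SRIQ{} knowledge base, and let $X_1,\dots,X_k$ ($k\ge1$,
repetitions allowed) be consistent with $\cH$. Then $\cH$ has a model $\I$
with pairwise distinct elements $d_1,\dots,d_k$ such that, for all $i$ and all
$A\in\NC$,
\[
  d_i\in A^\I \quad\text{iff}\quad
  \cH\models\textstyle\bigsqcap X_i\sqsubseteq A\,.
\]
\end{lemma}

\begin{proof}
By Table~\ref{tab:horn}, each axiom in the TBox $\T$ of $\cH$ has the form
$\varphi\to\exists\bar y\,\psi$. Here $\varphi$ is a conjunction of atoms that
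connects all the free variables, and $\psi$ is a conjunction of atoms,
equalities and inequalities; $\top(x)$ and $\bot(x)$ count as atoms. Such an
axiom is preserved by direct products: a tuple satisfying $\varphi$ does so in
every coordinate, and witnesses for $\psi$ can be chosen coordinatewise. It is
also preserved by disjoint unions: a tuple satisfying $\varphi$ lies in one
component, which supplies the witnesses.

Fix $i$. For each $B\in\NC\cup\{\bot\}$ with
$\cH\not\models\bigsqcap X_i\sqsubseteq B$, choose a model of $\cH$ with an
element $e_B$ that satisfies $\bigsqcap X_i$ but not $B$. There is at least
one such $B$, namely $\bot$. The product $\cP_i$ of these models satisfies
$\T$. Let $d_i=(e_B)_B$. If $\cH\models\bigsqcap X_i\sqsubseteq A$, then every
coordinate of $d_i$ satisfies $A$; otherwise the coordinate $e_A$ does not. So
$d_i$ satisfies exactly the required names.

Finally, take any model $\I_0$ of $\cH$; one exists because $X_1$ is
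consistent. Let $\I$ be the disjoint union of $\I_0,\cP_1,\dots,\cP_k$, with
individual names interpreted as in $\I_0$. Then $\I\models\T$. The ABox holds
too: no edge enters or leaves $\I_0$, so its elements satisfy the same
concepts as before. The $d_i$ lie in different components, so they are
distinct. \qed
\end{proof}

\noindent
We can now prove the main result. The equivalence of (a) and (c) is
Theorem~2 of \cite{BIPS}, and the equivalence of (b) and (c) is Theorem~1 of
that paper.

\begin{theorem}
\label{thm:main}
For every instance $\langle\K,\cO,q\rangle$ in the sense of
Definition~\ref{def:inst}, \PLRO{} terminates and the following are
equivalent:
\begin{enumerate}
\item[\rm(a)] $\PLRO(\K,q)=\mathtt{true}$;
\item[\rm(b)] $\K^-\cup\pos(\Op)\models q$;
\item[\rm(c)] $\K\cup\cO\models q$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q=(C\sqsubseteq D)$. Only normalization could fail to terminate. The
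number of occurrences of $\exists$ never grows, and rules~2--5 lower it. While
it stays constant, rule~6 fires at most once per occurrence and range axiom,
because a concept with $A$ or $\bot$ among its conjuncts keeps one of the two.
The remaining rules, 1 and~7, only delete conjuncts or turn them into $\bot$.
So normalization stops.

\smallskip\noindent
(a)\,$\Rightarrow$\,(b).
Consider a model of $\K^-\cup\pos(\Op)$. In it, the two sides of each rule in
Table~\ref{tab:rules} have the same extension. So do $C'$ and $C''$, since
$\sqcap$ and $\exists R$ distribute over unions. Moreover, $E\vdash F$ implies
that the model satisfies $E\sqsubseteq F$, since each of (S1)--(S5) is a valid
inference in it. By (a), the model satisfies $C''\sqsubseteq D$, and hence
$q$.

\smallskip\noindent
(b)\,$\Rightarrow$\,(c).
Every model of $\K\cup\cO=\K^-\cup\Op$ satisfies $\K^-\cup\pos(\Op)$.

\smallskip\noindent
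(c)\,$\Rightarrow$\,(a).
Suppose that (a) fails, and let $E_0$ be a disjunct of $C''$ such that
$E_0\nvdash F$ for all disjuncts $F$ of $D$. By (S1), $E_0\ne\bot$. The
\emph{nodes} are $E_0$ and the concepts $E$ such that some $\exists R.E$
occurs in $E_0$. No rule applies to $C'$, and splitting only shrinks intervals
to nonempty pieces. Hence every node $E$ has these properties:
\begin{description}
\item[(N1)] $E$ contains neither $\bot$ nor an empty interval (rules 1--3);
\item[(N2)] $E$ has at most one conjunct on each role or property that is
  functional in $\K^-$ (rules 4 and 5);
\item[(N3)] if $\exists R.E'$ is a conjunct of $E$ and $\range(R,A)\in\K^-$,
  then $A\in\names(E')$ (rule~6);
\item[(N4)] $\names(E)$ is consistent with $\Op$ (rule 7).
\end{description}
By (N4) and Lemma~\ref{lem:voc}, $\Op$ has a model $\I$ with distinct elements
$d_E$, one for each node $E$, such that
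\begin{equation}
\label{eq:names}
  d_E\in A^\I \quad\text{iff}\quad
  \Op\models\textstyle\bigsqcap\names(E)\sqsubseteq A\,.
\end{equation}
Now draw $E_0$ on this model. That is, obtain $\J$ from $\I$ by redefining the
role names and concrete properties of $\K$ and $q$ as follows, with $E$ ranging
over the nodes:
\begin{align*}
  R^\J &= \{(d_E,d_{E'}) \mid \exists R.E' \text{ is a conjunct of } E\}\,,\\
  f^\J &= \{(d_E,u) \mid \exists f.[l,u] \text{ is a conjunct of } E\}\,.
\end{align*}
None of these symbols occurs in $\Op$, so $\J\models\Op$. The functionality
axioms of $\K^-$ hold by (N2), as the $d_E$ are distinct. The range axioms hold
by (N3) and~(\ref{eq:names}). Thus $\J\models\K\cup\cO$.

Next, $d_E\in E^\J$ for every node $E$, by induction on its depth. Indeed,
$\bot$ is not a conjunct of $E$; conjuncts $A$ hold at $d_E$
by~(\ref{eq:names}); conjuncts $\exists f.[l,u]$ hold because $l\le u$; and
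conjuncts $\exists R.E'$ hold by the induction hypothesis for $E'$.

Finally, we claim that for every node $E$ and every simple subconcept $F$
of~$D$,
\begin{equation}
\label{eq:claim}
  d_E\in F^\J \quad\text{implies}\quad E\vdash F\,.
\end{equation}
We use induction on $F$. Assume that $d_E\in F^\J$, so that $F\neq\bot$.
\begin{itemize}
\item If $F=A$, then (S2) applies by~(\ref{eq:names}).
\item If $F=\exists f.[l,u]$, then $E$ has a conjunct $\exists f.[l',u']$ with
  $u'\in[l,u]$. The piece $[l',u']$ meets $[l,u]$ in $u'$, so it is contained
  in $[l,u]$ by~(\ref{eq:safe}), and (S3) applies.
\item If $F=\exists R.F'$, then $E$ has a conjunct $\exists R.E'$ with
  $d_{E'}\in(F')^\J$. By induction $E'\vdash F'$, and (S4) applies.
\item If $F=F'\sqcap F''$, then by induction $E\vdash F'$ and $E\vdash F''$,
  and (S5) applies.
\end{itemize}
By~(\ref{eq:claim}) and the choice of $E_0$, the element $d_{E_0}$ satisfies no
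disjunct of $D$. It does satisfy $E_0$, hence $C''$, and hence $C$, because we
have seen that $C$ and $C''$ agree in every model of $\K\cup\cO$. So (c)
fails. \qed
\end{proof}

\section{Related Work}
\label{sec:related}

The algorithm and both equivalences of Theorem~\ref{thm:main} are due to
Bonatti et al.\ \cite{BIPS}. They build on \cite{B18}, which introduced
normalization, interval splitting and canonical models for \PL{} without
oracles. The longer companion paper \cite{BIPSS} also bases IBQ completeness on
locality (see its Section~2.3). Later papers study extensions of \PL{} with
negation \cite{BS21} and with recursion \cite{BS22}. We know of no earlier
proof of the theorem that bypasses IBQ completeness.

Two parts of the argument of \cite{BIPS} have counterparts above. Our check
that $\J$ is a model in which $d_E$ satisfies $E$ corresponds to their
Lemma~2, and claim~(\ref{eq:claim}) corresponds to one direction of their
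Lemma~5. The other steps are no longer needed. Their Lemma~1 (IBQ completeness
for $\mathcal{SROIQ}(\mathcal{D})$) and the locality argument of their
Theorem~1 disappear because $\J$ satisfies the vocabulary from the start.
Their Lemma~3, by which a canonical model determines what holds in all models,
gives way to the inspection of (S1)--(S5). Their Lemma~4, on the convexity of
\PL{} after splitting, is unnecessary because one element falsifies all the
disjuncts of $D$. Nor do we import the convexity of Horn-\SRIQ{}, since the
product in our Lemma~\ref{lem:voc} supplies what is needed.

The individual tools are not new. Reading a countermodel off a normalized
concept is the classical way to prove structural subsumption complete
\cite{BP94}, and the edges and values of $\J$ follow the canonical models of
\cite{B18}. Using one element per concept is familiar from $\mathcal{EL}$
\cite{BBL05}. Multiplying countermodels goes back to McKinsey \cite{McK43} and
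Horn \cite{H51}; see \cite{LPW11} for products and disjoint unions in
description logics. Disjoint unions of oracle models are used in the IBQ
literature \cite{CMK,CM12}. Interpreting the individual names in a single
component is the device of \cite[Proposition~2.2]{BIPSS}, where it is traced
to \cite{CMK}. What we add is the order of the construction, with the
vocabulary's model first and the policy second, and the cycle of implications
that this permits.

\section{Conclusions}
\label{sec:conclusions}

For Horn-\SRIQ{} vocabularies that share only concept names with the main
knowledge base and the query, a single countermodel establishes both the
completeness of \PLRO{} and that of IBQ reasoning for \PL{}. No bound on the
number of intervals is involved; such bounds matter only for running time.

The language of the vocabulary enters the proof only through
Lemma~\ref{lem:voc}. To obtain the same theorem for another description logic,
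under the same condition on shared symbols, it is therefore enough to verify
the conclusion of that lemma for $\Op$.

\end{document}
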